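# Sharp Morse Index Bounds in Second-Order Optimality Conditions Using Finite-Dimensional Approximations for Discontinuous Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the second-order necessary condition of Khanh and Tuan for weakly efficient solutions of nonsmooth vector problems on Banach spaces. Assume that there are $m$ objectives, and that the closed convex hull of a second-order approximation has finite dimension $k$ and contains no line. Assume also that, near the solution, the feasible set is covered by $s$ sets on each of which the objective is semicontinuous; $s=\infty$ means no assumption. Then the condition holds for a sum of at most $s$ multiplier terms whose Morse index, on a given subspace of critical tangent directions, is at most $\max\{r(m+k+1-r)-2,0\}$, where $r=\min\{s,m,k+1\}$. The bound is attained for all $m,k,s$. The number $s$ of terms cannot be reduced when $s\le\min\{m,k+1\}$.

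**Key Words.** Second-order approximations, vector optimization, discontinuous mappings, Morse index, optimality conditions.

## 1. Introduction

Throughout, $f$ maps a real Banach space $X$ into a real Banach space $Y$, which is ordered by a closed convex cone $C\ne Y$ with nonempty interior, and $S\subseteq X$. We study necessary conditions for local weakly efficient solutions of the problems

$$\text{(P1)}\qquad \min f(x),\ \text{ s.t. } x\in X,$$

$$\text{(P2)}\qquad \min f(x),\ \text{ s.t. } x\in S.$$

Khanh and Tuan (Ref. 1) treat these problems with the approximations of Refs. 2-3, which may exist for discontinuous mappings. Their Theorem 4.1(ii) concerns a solution $x_0$ at which $f$ has a second-order approximation $(\{f'(x_0)\},B)$ with certain compactness properties. For each second-order tangent pair $(u,v)$ with $f'(x_0)u=0$, it gives $\lambda\in C^*\setminus\{0\}$ and either an $N$ in the closure of $B$ with

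$$\langle\lambda,\tfrac12f'(x_0)v+N(u,u)\rangle\ge0,\tag{1}$$

or a nonzero recession direction $N$ of $B$ with $\langle\lambda,N(u,u)\rangle\ge0$. Nothing is asserted about the pair $(\lambda,N)$ in directions other than $u$. Later work covers inequality constraints and the envelope-like effect (Refs. 4-5) and, for smooth data, general nonconvex constraint sets (Refs. 6-7). These conditions also test one direction at a time.

For smooth problems more is known. The multiplier can be chosen so that the Hessian of the Lagrangian has bounded Morse index, that is, so that it is nonnegative on a subspace of bounded codimension. See Hestenes and McShane (Ref. 8), Agrachev and Gamkrelidze (Ref. 9), Arutyunov (Ref. 10), the refinement of Arutyunov and Karamzin (Ref. 11), and the survey in Ref. 12. Yuan's lemma (Ref. 13) gives index zero for a segment of multipliers. The topology behind such results is developed in Ref. 14.

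In that theory the Hessian depends linearly on the multiplier. In (1), both $\lambda$ and $N$ vary, and the forms $\langle\lambda,N(\cdot,\cdot)\rangle$ need not make up a convex set. Passing to their convex hull raises the dimension and replaces the pair $(\lambda,N)$ by a sum of such pairs.

Our aim is to determine how much of this loss is unavoidable. The answer depends on how discontinuous $f$ is. Let $m=\dim Y$, let $k$ be the dimension of the approximation, and let $d\le m-1$ be that of the set of normalized first-order multipliers. Suppose that $f$ is semicontinuous on each of $s$ sets covering $S$ near $x_0$. Put

$$r=\min\{s,m,k+1\},\qquad \kappa=d+k+(r-1)(m+k-r),\tag{2}$$

with $0\cdot\infty=0$. Assume that $\kappa<\infty$ and that the closed convex hull of the approximation contains no line. We prove that the second-order condition holds for a sum of at most $s$ terms which also satisfies a first-order multiplier rule and has index at most $\max\{\kappa-1,0\}$ on a given critical tangent subspace.

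For $d=m-1$, the number $\kappa-1$ is $m+k-2$ for semicontinuous mappings and $m(k+1)-2$ for arbitrary ones. The bound is attained for all finite $m,d,k$ and all $s$. If $s\le\min\{m,k+1\}$, then fewer than $s$ terms give no finite bound at all.

The theorem does not require differentiability. It contains Theorem 4.1(ii) of Ref. 1 when $Y$ and the span of $B$ are finite dimensional, in particular when $X$ and $Y$ are. The index bound carries information when the critical subspace has dimension at least $\kappa$. Approximations of infinite dimension and sufficient conditions are not treated.

Section 2 contains the definitions and two selection lemmas. Section 3 states the result for (P1) and proves its sharpness. Section 4 proves the general theorem for (P2).

## 2. Second-Order Approximations and Continuous Selections

We write $\mathcal L(X,Y)$ and $\mathcal B(X,X,Y)$ for the spaces of continuous linear and bilinear mappings. For $g=(M,N)\in\mathcal L(X,Y)\times\mathcal B(X,X,Y)$, put $g[h]=Mh+N(h,h)$. The recession cone $D_\infty$ of a set $D$ consists of the limits of sequences $t_ig_i$ with $g_i\in D$ and $t_i\to0^+$. The dimension of a convex set is that of its affine hull, and $\dim\emptyset=0$.

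Let $C^*$ be the positive polar cone of $C$. Fix $e\in\operatorname{int}C$ and put

$$\Lambda=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}.$$

This set is convex, bounded and weak\* compact. Moreover, $y\notin-\operatorname{int}C$ if and only if $\langle\lambda,y\rangle\ge0$ for some $\lambda\in\Lambda$. A point $x_0\in S$ is a *local weakly efficient solution* of (P2) if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$.

Let $q$ be a real polynomial of degree at most two on a vector space $L$. Its *index*, $\operatorname{ind}q$, is the supremum of the dimensions of the subspaces on which its quadratic part $Q$ is negative definite. One has $\operatorname{ind}q\le j$ if and only if $Q\ge0$ on a subspace of codimension at most $j$ in $L$. Such a subspace is the $Q$-orthogonal complement of a maximal negative subspace.

**Definition 2.1** See Refs. 2-3. A pair of sets $A\subseteq\mathcal L(X,Y)$, $B\subseteq\mathcal B(X,X,Y)$ is a *second-order approximation* of $f$ at $x_0$ if, as $h\to0$,

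$$f(x_0+h)-f(x_0)\in A(h)+o(\|h\|),$$
$$f(x_0+h)-f(x_0)\in A(h)+B(h,h)+o(\|h\|^2).$$

We use the following assumption.

**(H)** $(A,B)$ is a second-order approximation of $f$ at $x_0$, and $G=\operatorname{clco}(A\times B)$ has finite dimension $k$ and contains no straight line.

**Definition 2.2.** A *multiplier system* is a finite nonempty family of triples $(\lambda_j,M_j,N_j)$ with

$$\lambda_j\in C^*\setminus\{0\},\qquad (M_j,N_j)\in G\cup(G_\infty\setminus\{0\}).$$

Its *length* is the number of triples.

**Definition 2.3**

(i) $f$ is *$C$-lower semicontinuous* on $T\subseteq X$ if, for each $x\in T$ and $\varepsilon>0$, one has $f(x')\in f(x)-\varepsilon e+C$ for all $x'\in T$ near $x$. It is *$C$-upper semicontinuous* on $T$ if $-f$ is $C$-lower semicontinuous on $T$.

(ii) For a positive integer $s$, $f$ is *$s$-piecewise semicontinuous* near $x_0$ on $S$ if, for some neighborhood $U$ of $x_0$, the set $S\cap U$ is a union of $s$ sets on each of which $f$ is $C$-lower or $C$-upper semicontinuous. Every mapping is called $\infty$-piecewise semicontinuous, with $U=X$.

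**Remark 2.1.** The pieces are arbitrary sets. Any pointwise selection from $s$ continuous mappings is $s$-piecewise semicontinuous. If the restriction of $f$ to its set of discontinuity points is continuous, then one can take $s=2$, however many regions that set separates.

**Lemma 2.1.** Assume (H), and let $f,s,U$ be as in Definition 2.3(ii). Let $\Omega$ be a compact metric space, $\psi:\Omega\to S\cap U$ be continuous, and $\delta>0$. Put $h=\psi-x_0$ and $y=f\circ\psi-f(x_0)$. Assume that, for each $\omega\in\Omega$, $y(\omega)\notin-\operatorname{int}C$ and there is $g_\omega\in G$ with

$$|\langle\lambda,y(\omega)-g_\omega[h(\omega)]\rangle|\le\delta,\qquad\forall\lambda\in\Lambda.$$

Then there are a finite open cover of $\Omega$ by at most $s$ sets $O_j$ and norm continuous mappings $\lambda_j:O_j\to\Lambda$, $g_j:O_j\to G$ such that

$$\langle\lambda_j(\omega),g_j(\omega)[h(\omega)]\rangle>-2\delta,\qquad\forall\omega\in O_j.\tag{3}$$

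**Proof.** Choose $\lambda_\omega\in\Lambda$ with $\langle\lambda_\omega,y(\omega)\rangle\ge0$. The constant pair $(\lambda_\omega,g_\omega)$ satisfies (3) near $\omega$. By compactness, this settles the case $s=\infty$.

Let $s<\infty$, and let $\Omega_j$ be the preimage under $\psi$ of the $j$th piece. We use the following observation. Suppose that a convex subset $D(\omega)$ of a convex set $D$ is given for each $\omega\in\Omega_j$, and that some element of $D(\omega)$ belongs to $D(\omega')$ for all $\omega'\in\Omega_j$ near $\omega$. Then a locally finite partition of unity gives a continuous mapping into $D$, defined on an open set containing $\Omega_j$, whose value at each $\omega\in\Omega_j$ lies in $D(\omega)$.

Suppose that $f$ is $C$-lower semicontinuous on the piece. Applying the observation to the elements $\lambda_\omega$, we get a continuous $\lambda_j$ with $\langle\lambda_j,y\rangle>-\delta$ on $\Omega_j$. Hence $\langle\lambda_j(\omega'),g_\omega[h(\omega')]\rangle>-2\delta$ at $\omega'=\omega\in\Omega_j$, and so for $\omega'$ near $\omega$. A second application gives $g_j$ satisfying (3) on $\Omega_j$.

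Suppose that $f$ is $C$-upper semicontinuous on the piece. For $\omega'\in\Omega_j$ near $\omega\in\Omega_j$,

$$\langle\lambda,g_\omega[h(\omega')]-y(\omega')\rangle>-2\delta,\qquad\forall\lambda\in\Lambda.$$

So there is a continuous $g_j$ with $\langle\lambda,g_j[h]-y\rangle>-2\delta$ on $\Omega_j$ for all $\lambda\in\Lambda$. Then $\langle\lambda_\omega,g_j[h]\rangle>-2\delta$ at $\omega$, and hence near $\omega$. A second application gives $\lambda_j$ satisfying (3) on $\Omega_j$.

In both cases, let $O_j$ be the open set where $\lambda_j$ and $g_j$ are defined and (3) holds. □

The next lemma is an obstruction argument. Deducing solvability of quadratic inequalities from a large index is an idea of the smooth theory (Refs. 8-14). We need a version with a continuous solution and a possibly singular parameter space.

**Lemma 2.2.** Let $\kappa\ge1$, let $\Pi$ be a compact polyhedron of dimension at most $\kappa-1$, and let $P\subseteq\Pi\times\mathbb R$ be compact. For $p=(y,t)\in\Pi\times\mathbb R$, let $q_p$ be a polynomial of degree at most two on a vector space $L$. Assume that

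(i) $q_p(l)$ is continuous in $p$ for each $l$, and $q_{(y,t)}(0)$ is affine in $t$ for each $y$;

(ii) $\operatorname{ind}q_p\ge\kappa$ for all $p\in F:=\{p\in P:q_p(0)\ge0\}$.

Then there are a finite dimensional subspace $L_0\subseteq L$ and a continuous $h:P\to L_0$ with $q_p(h(p))<0$ for all $p\in P$.

**Proof.** Let $Q_p$ be the quadratic part of $q_p$. Triangulate $\Pi$, and divide $\mathbb R$ into equal intervals $[t_i,t_{i+1}]$. By a *cell* we mean a set $E=\sigma\times[t_i,t_{i+1}]$, where $\sigma$ is a maximal simplex. Since $F$ is compact, the subdivision can be taken so fine that each cell $E$ meeting $F$ has a $\kappa$-dimensional subspace $W_E\subseteq L$ on which all $Q_p$, $p\in E$, are negative definite. Let $L_0$ be the sum of these finitely many subspaces.

We maintain a continuous $h:\Pi\times\mathbb R\to L_0$ and a compact $D\subseteq P$ on which $q_p(h(p))<0$. At the start, $h=0$ and $D$ is the union of the sets $E\cap P$ over the cells missing $F$. We add the remaining sets $E\cap P$ one at a time.

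*The order of the cells.* Cells of dimension less than $\kappa$ are taken in any order. Let $\dim\sigma=\kappa-1$, and consider a maximal run of consecutive cells over $\sigma$ that meet $F$.

Some cell of the run is not contained in $P$. Indeed, take $(y,t)\in F$ in the run. By (i), $q_p(0)\ge0$ on one of the two vertical half-lines starting at $(y,t)$, say the upper one. Let $t^*$ be the largest number with $\{y\}\times[t,t^*]\subseteq P$. This segment lies in $F$. The cell over $\sigma$ with $t_i\le t^*<t_{i+1}$ therefore belongs to the run, and it is not contained in $P$.

Call one such cell the root, and take the cells of the run from both ends toward the root, which comes last. When a cell $E$ of the run is taken, $D\cap E\subseteq\partial E$, and there is a continuous mapping

$$\rho:E\cap P\to\partial E,\qquad \rho(p)=p\ \text{ for } p\in D\cap E.$$

If $E$ is the root, use the radial projection from an interior point of $E$ outside $P$. Otherwise, consider the facet that $E$ shares with the next cell toward the root. Its relative interior meets only these two cells, so it misses $D$. Use a retraction of $E$ onto the rest of $\partial E$. For a cell of dimension less than $\kappa$, let $\rho$ be the identity.

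*The extension.* Put $W=W_E$. For $p\in E$, let $c(p)$ be the unique maximizer of $q_p$ on $h(p)+W$, and let $w(p)=h(p)-c(p)$. Both mappings are continuous, and

$$q_p(c(p)+w')=q_p(c(p))+Q_p(w'),\qquad\forall w'\in W.$$

Let $E'=\partial E$ if $\dim E=\kappa$, and $E'=E$ otherwise. The image of $E'$ under a polynomial mapping into $W$ has measure zero. So, by approximating $w$ by a polynomial mapping and subtracting a small constant, we get a mapping arbitrarily close to $w$ with no zero on $E'$. Extend its difference from $w$ to a uniformly small continuous mapping $\Pi\times\mathbb R\to W$, and add this to $h$. This leaves $c$ unchanged and preserves the strict inequality on $D$. Thus we may assume that $w\ne0$ on $E'$.

The function

$$\varphi(p)=\frac{q_p(c(p))}{-Q_p(w(\rho(p)))}$$

is continuous on $E\cap P$ and less than $1$ on $D\cap E$. Choose $\varepsilon>0$ with $\varphi+\varepsilon\le1$ on $D\cap E$, and put

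$$\tilde h(p)=c(p)+\sqrt{\max\{1,\varphi(p)+\varepsilon\}}\;w(\rho(p)).$$

Then $q_p(\tilde h(p))<0$ on $E\cap P$, and $\tilde h=h$ on $D\cap E$. Glue $\tilde h$ to $h|_D$ and extend by the Tietze theorem. After finitely many steps, $D=P$. □

## 3. Optimality Conditions for Unconstrained Problems

Let $u\in X$ and let $L$ be a linear subspace of $X$. We call $(u,L)$ *critical* if

$$Mu\in-C\quad\text{and}\quad M(L)=\{0\},\qquad\forall M\in A.$$

If $A=\{f'(x_0)\}$ and $B$ is bounded, put $\Lambda_0=\{\lambda\in\Lambda:\lambda\circ f'(x_0)=0\}$. In all other cases, put $\Lambda_0=\Lambda$. In this section $r$ and $\kappa$ are given by (2), with $m=\dim Y\le\infty$ and $d=\dim\Lambda_0$.

### 3.1 Necessary Conditions for Weakly Efficient Solutions

**Theorem 3.1.** Assume that (H) holds, that $f$ is $s$-piecewise semicontinuous near $x_0$ with $1\le s\le\infty$, and that $\kappa<\infty$. Let $x_0$ be a local weakly efficient solution of (P1). Then, for each critical $(u,L)$, there is a multiplier system of length at most $s$ such that

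(a) $\sum_j\lambda_j\circ M_j=0$;

(b) $\sum_j\langle\lambda_j,N_j(u,u)\rangle\ge0$;

(c) the form $l\mapsto\sum_j\langle\lambda_j,N_j(l,l)\rangle$ has index at most $\max\{\kappa-1,0\}$ on $L$.

**Proof.** Apply Theorem 4.1 below to the tangent family of Example 4.1(ii). The proof of Theorem 4.1 uses no result of the present section. □

**Example 3.1.** Let $X=\ell^2$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and

$$q_i(x)=\sum_{n\ge0}(-1)^nx_{3n+i}^2,\qquad i=1,2,3.$$

Let $B$ consist of the symmetric bilinear mappings $N_\beta$, $\beta\in[-1,1]$, whose quadratic mappings are

$$\big(q_1+\beta q_2+(\beta-1)q_3,\ -q_1+\beta q_2-(\beta+1)q_3\big).$$

For any function $\beta:X\to[-1,1]$, the mapping $f(x)=N_{\beta(x)}(x,x)$ has the second-order approximation $(\{0\},B)$ at $0$.

The first component for $\beta=1$ is $q_1+q_2$, and the second component for $\beta=-1$ is $-q_1-q_2$. Hence the necessary conditions in Theorems 3.3 and 4.1 of Ref. 1 hold in every direction. On the other hand, for $\lambda=\frac12(1+\alpha,1-\alpha)$,

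$$\langle\lambda,N_\beta(x,x)\rangle=\alpha q_1(x)+\beta q_2(x)+(\alpha\beta-1)q_3(x).$$

The three coefficients never vanish together, so this form has infinite index. By Theorem 3.1 with $s=1$, $u=0$ and $L=X$, the origin is not a local weakly efficient solution whenever $\beta(\cdot)$ is continuous on $X\setminus\{0\}$.

If instead $\beta(x)=1$ where $q_1+q_2\ge0$ and $\beta(x)=-1$ elsewhere, then $f$ is continuous on each of two sets, and $0$ is weakly efficient.

### 3.2 Sharpness of the Index and of the Length

**Theorem 3.2.** Let $m\ge1$, $0\le d\le m-1$, $k\ge0$ and $1\le r\le\min\{m,k+1\}$ be integers with $\kappa=d+k+(r-1)(m+k-r)\ge1$. There is a problem (P1) on a separable Hilbert space, with $m$ objectives and the Pareto order, such that:

(i) $0$ is weakly efficient, and $f$ is a pointwise selection from $r$ continuous mappings;

(ii) $f$ has a second-order approximation $(\{f'(0)\},B)$ with $B$ compact, convex and of dimension $k$, and $\dim\Lambda_0=d$.

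Moreover, there is a critical $(u,L)$ for which:

(iii) every multiplier system of length less than $r$ has infinite index on $L$;

(iv) every multiplier system satisfying (b), whatever its length, has index at least $\kappa-1$ on $L$.

**Proof.** *A family of matrices of rank at most $r$.* Let $\mathcal M$ be the space of real matrices $Z=(Z_{in})$, $0\le i\le m-1$, $0\le n\le k$, with the Frobenius norm. Let $Z^0$ have the entries $Z^0_{ii}=1$ for $0\le i\le r-1$, and zeros elsewhere. Let $\pi(Z)\in\mathbb R^\kappa$ list the entries of $Z-Z^0$ in the following positions:

- $(i,0)$ with $1\le i\le d$;
- $(0,n)$ with $1\le n\le k$;
- $(i,n)$ with $1\le\min\{i,n\}\le r-1$.

For small $p\in\mathbb R^\kappa$, we solve $\pi(Z(p))=p$ in the form

$$Z(p)=\begin{pmatrix}1&\bar\beta^T\\ \bar\alpha&\bar\alpha\bar\beta^T+\Gamma\end{pmatrix},\qquad \bar\alpha_i=0\ \text{ for } i>d.$$

The equation determines $\bar\alpha$, $\bar\beta$ and the blocks $\Gamma_{11},\Gamma_{12},\Gamma_{21}$ of $\Gamma$, where $\Gamma_{11}$ has order $r-1$ and is close to the identity. Complete $\Gamma$ by

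$$\Gamma=R_1R_2^T,\qquad R_1=\begin{pmatrix}I\\ \Gamma_{21}\Gamma_{11}^{-1}\end{pmatrix},\qquad R_2^T=(\Gamma_{11}\ \ \Gamma_{12}).$$

For $r=1$, this means $\Gamma=0$.

Choose $c_1,\dots,c_r\in\mathbb R^{r-1}$ with $\sum_jc_j=0$ and $\frac1r\sum_jc_jc_j^T=I$, namely the vertices of a suitable regular simplex. Put $\alpha_j(p)=\bar\alpha+R_1c_j$ and $\beta_j(p)=\bar\beta+R_2c_j$. These mappings are continuous, $Z(0)=Z^0$, and

$$Z(p)=\frac1r\sum_{j=1}^r\binom{1}{\alpha_j(p)}\binom{1}{\beta_j(p)}^{T}.\tag{4}$$

Fix $\delta>0$ so that all this is defined and $\|Z(p)-Z^0\|\le\frac14$ for $|p|\le\delta$. Take a simplex $\Delta\subseteq\mathbb R^{m-1}$ whose interior contains $0$ and all the corresponding $\alpha_j(p)$. Take a closed ball $K\subseteq\mathbb R^k$ of positive radius containing all the $\beta_j(p)$. Put

$$C=\{y\in\mathbb R^m:\langle(1,\alpha),y\rangle\ge0,\ \forall\alpha\in\Delta\},\qquad e=(1,0,\dots,0).$$

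Then $\Lambda=\{1\}\times\Delta$, and $C$ is the Pareto cone in the coordinates given by the vertices of $\Lambda$.

*The approximation.* For $x=(x_1,x')\in\mathbb R\times\mathbb R^{\kappa-1}$, put

$$\eta(x)=(x_1^2-|x'|^2,\ 2x_1x'),$$

so that $|\eta(x)|=|x|^2$. Fix $\varepsilon\in(0,\frac12]$ with $\varepsilon|\eta(x)|\le\delta|x|^2$ for all $x$. Let $\mathcal H$ be the Hilbert space of square summable sequences $\zeta=(\xi_\nu,T_\nu)_{\nu\ge1}$ in $\mathbb R\times\mathcal M$. Let

$$X=\mathbb R^{m-1-d}\times\mathbb R^\kappa\times\mathcal H.$$

For $h=(z,x,\zeta)\in X$ and $Z_{00}=1$, define

$$Q_Z(h)=\langle\pi(Z),\eta(x)\rangle-\varepsilon|x|^2+\sum_\nu\big(\xi_\nu^2+\|T_\nu\|^2+4\xi_\nu\langle Z-Z^0,T_\nu\rangle\big).\tag{5}$$

The mapping $Z\mapsto Q_Z$ is affine and injective on the hyperplane $Z_{00}=1$. Hence $Q_Z=\sum_{i,n}Z_{in}Q^{in}$ for some continuous quadratic forms $Q^{in}$. Let $N_\beta$ be the symmetric bilinear mapping whose $i$th component has the quadratic form $Q^{i0}+\sum_{n\ge1}\beta_nQ^{in}$. Then

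$$\langle(1,\alpha),N_\beta(h,h)\rangle=Q_Z(h)\qquad\text{for } Z=\binom1\alpha\binom1\beta^T.\tag{6}$$

The set $B=\{N_\beta:\beta\in K\}$ is compact, convex and of dimension $k$. Put $Mh=(0,\dots,0,z)\in\mathbb R^m$. The equation $(1,\alpha)\circ M=0$ means that $\alpha_i=0$ for $i>d$, so it defines a subset of $\Lambda$ of dimension $d$.

*The objective.* Put

$$p(h)=\frac{\varepsilon\,\eta(x)}{|x|^2+\|\zeta\|^2},\qquad f_j(h)=Mh+N_{\beta_j(p(h))}(h,h),$$

with $p(h)=0$ when $(x,\zeta)=0$. Then $|p(h)|\le\delta$. The second term of $f_j$ is continuous where $(x,\zeta)\neq0$ and is $O(|x|^2+\|\zeta\|^2)$. So $f_j$ is continuous on $X$.

For $Z=Z(p(h))$, the series in (5) is at least $\frac12\|\zeta\|^2$. Therefore, by (4) and (6),

$$\frac1r\sum_j\langle(1,\alpha_j(p(h))),f_j(h)\rangle=Q_{Z(p(h))}(h)\ge\frac{\varepsilon|x|^4}{|x|^2+\|\zeta\|^2}-\varepsilon|x|^2+\tfrac12\|\zeta\|^2\ge0,$$

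where the fraction is read as $0$ if $(x,\zeta)=0$. So $f_j(h)\notin-\operatorname{int}C$ for some $j$. Let $f(h)=f_j(h)$ for the first such $j$. Then $f(0)=0$, $f'(0)=M$, and (i) and (ii) hold.

*The index.* Let $L=\{h:z=0\}$, and let $u\in L$ have $x=(1,0,\dots,0)$ and $\zeta=0$. By (6), the form of any multiplier system is a positive multiple of some $Q_Z$, where $Z_{00}=1$ and the rank of $Z$ is at most the length of the system.

If $\operatorname{rank}Z<r$, then $Z$ annihilates a unit vector in the span of the first $r$ coordinate vectors, so $\|Z-Z^0\|\ge1$. Each term of the series in (5) then takes a negative value. This proves (iii).

If $Q_Z(u)\ge0$, then the first coordinate $\pi_1(Z)$ is at least $\varepsilon$. On the subspace of $L$ given by $x_1=0$ and $\zeta=0$, which has dimension $\kappa-1$, we have $Q_Z=-(\pi_1(Z)+\varepsilon)|x'|^2$. This proves (iv). □

**Remark 3.1**

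(i) The approximation in Theorem 3.2 passes every necessary condition that depends only on the approximation and is valid for arbitrary mappings. Yet, by Theorem 3.1, no mapping with this approximation and fewer than $r$ semicontinuous pieces has $0$ as a local weakly efficient solution. Thus each decrease of $s$ in the range $1\le s\le\min\{m,k+1\}$ gives a strictly stronger condition.

(ii) The order of magnitude of the bound does not depend on requirement (b). Apart from (iv), the proof uses only that $\eta$ is quadratic and $|\eta(x)|\ge|x|^2$. Group the coordinates of $x$ into $n=\lfloor\kappa/2\rfloor$ complex numbers $w_i$, and take $\eta(x)=\sqrt\kappa\,(w_1^2,\dots,w_n^2)$, with the extra component $\sqrt\kappa\,x_\kappa^2$ if $\kappa$ is odd. Every $Q_Z$ then has a negative direction in each complex coordinate. So every multiplier system has index at least $\lfloor\kappa/2\rfloor$. Both choices of $\eta$ come from the classical Hopf construction; compare the examples in Ref. 14.

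## 4. Optimality Conditions for Constrained Problems

In Ref. 1, $T_2(S,x_0)$ is the set of pairs $(u,v)$ such that $x_0+t_iu+\frac12t_i^2v+o(t_i^2)\in S$ for some $t_i\to0^+$. To speak of an index, we let the direction vary in an affine subspace.

**Definition 4.1.** Let $u\in X$, let $L\subseteq X$ be a linear subspace, let $a:L\to X$ be a polynomial mapping of degree at most two, and let $V\subseteq X$ be a convex cone containing $0$. We call $(u,L,a,V)$ a *tangent family* of $S$ at $x_0$ if, for each polytope $\Omega\subseteq L\times V$, there are $t_i\to0^+$ and continuous mappings $\psi_i:\Omega\to S$ such that, uniformly on $\Omega$,

$$\psi_i(l,w)=x_0+t_i(u+l)+\tfrac12t_i^2(a(l)+w)+o(t_i^2).\tag{7}$$

**Example 4.1**

(i) For any $S$, $(u,\{0\},v,\{0\})$ is a tangent family if and only if $(u,v)\in T_2(S,x_0)$.

(ii) For $S=X$, every $(u,L,0,X)$ is a tangent family.

(iii) Let $S$ be convex, $V=\mathbb R_+(S-x_0)$, $u\in V$ and $L\subseteq V\cap(-V)$. Then $(u,L,0,V)$ is a tangent family, with no remainder in (7).

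(iv) Let $S=\phi^{-1}(0)$, where $\phi:X\to\mathbb R^n$ is of class $C^2$ and $\phi'(x_0)$ has a right inverse $R$. Let $V=\operatorname{Ker}\phi'(x_0)$, $u\in V$ and $L\subseteq V$. By the implicit function theorem, $(u,L,a,V)$ is a tangent family with $a(l)=-R\phi''(x_0)(u+l,u+l)$.

Fix a tangent family. If $A=\{f'(x_0)\}$ and $B$ is bounded, put

$$\Lambda_0=\{\lambda\in\Lambda:\langle\lambda,f'(x_0)u\rangle=0,\ \langle\lambda,f'(x_0)w\rangle\ge0,\ \forall w\in V\}.$$

In all other cases, put $\Lambda_0=\Lambda$. Define $r$ and $\kappa$ by (2), with $m=\dim Y\le\infty$ and $d=\dim\Lambda_0$. Under (H), $\kappa$ is finite if $m<\infty$, and also if $r=1$ and $d<\infty$.

**Theorem 4.1.** Assume that (H) holds and that $f$ is $s$-piecewise semicontinuous near $x_0$ on $S$, with $1\le s\le\infty$. Let $(u,L,a,V)$ be a tangent family of $S$ at $x_0$ such that $(u,L)$ is critical and $\kappa<\infty$. If $x_0$ is a local weakly efficient solution of (P2), then there is a multiplier system of length at most $s$ such that, with

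$$q(l)=\sum_j\langle\lambda_j,\tfrac12M_ja(l)+N_j(u+l,u+l)\rangle,\qquad l\in L,$$

one has

(a) $\sum_j\langle\lambda_j,M_ju\rangle=0$, and $\sum_j\langle\lambda_j,M_jw\rangle\ge0$ for all $w\in V$;

(b) $q(0)\ge0$;

(c) $\operatorname{ind}q\le\max\{\kappa-1,0\}$.

**Proof.** *Step 1. Normalized systems.* The closed cone generated by $\{1\}\times G$ consists of the points $(\tau,\tau g)$ with $\tau>0$, $g\in G$, and the points $(0,g)$ with $g\in G_\infty$. By (H), it has dimension $k+1$ and contains no line. So it has a compact convex base of dimension $k$. If $G$ is bounded, we take the base $\{1\}\times G$.

Parametrize the base affinely and bijectively by a compact convex set $K\subseteq\mathbb R^k$:

$$\beta\mapsto(\tau_\beta,M_\beta,N_\beta),\qquad M_\beta=M^0+\sum_{n=1}^k\beta_nM^n,\quad N_\beta=N^0+\sum_{n=1}^k\beta_nN^n.$$

Put $\bar\tau=\max_K\tau_\beta$. Criticality gives $M_\beta u\in-C$ and $M_\beta(L)=\{0\}$ for $\beta\in K$. For $g\in G$, let $\beta(g)$ be the parameter of the positive multiple of $(1,g)$ lying in the base. It depends continuously on $g$.

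Let $P\subseteq(Y^*)^{k+1}$ be the set of finite convex combinations, with at most $s$ terms,

$$Z=(Z_0,\dots,Z_k)=\sum_j\theta_j(\lambda_j,\beta_{j1}\lambda_j,\dots,\beta_{jk}\lambda_j),\qquad\lambda_j\in\Lambda,\ \beta_j\in K.\tag{8}$$

This set is bounded and weak\* compact. For $s<\infty$, it is a continuous image of a compact set. For $s=\infty$, finiteness of $\kappa$ forces $m<\infty$ or $k=0$. In the first case $P$ is the convex hull of a compact set in finite dimensions, and in the second $P=\Lambda$. We give $P$ the weak\* topology.

For $Z\in(Y^*)^{k+1}$, put

$$Z'=\sum_{n=0}^kZ_n\circ M^n,\qquad Z''=\sum_{n=0}^kZ_n\circ N^n,\qquad q_Z(l)=\tfrac12Z'a(l)+Z''(u+l,u+l).$$

These depend linearly on $Z$. For $Z$ as in (8),

$$Z'=\sum_j\theta_j\lambda_j\circ M_{\beta_j},\qquad Z''=\sum_j\theta_j\lambda_j\circ N_{\beta_j}.$$

In particular, $Z'u\le0$ and $Z'(L)=\{0\}$ for $Z\in P$. Consider the compact set

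$$P_0=\{Z\in P:Z'u=0,\ Z'w\ge0,\ \forall w\in V\}.$$

Each $(M_\beta,N_\beta)$ with $\beta\in K$ is a positive multiple of an element of $G\cup(G_\infty\setminus\{0\})$. We can discard the terms with $\theta_j=0$ and absorb positive factors into the $\lambda_j$. So it suffices to find $Z\in P_0$ with $q_Z(0)\ge0$ and $\operatorname{ind}q_Z\le\max\{\kappa-1,0\}$. Suppose that there is none.

*Step 2. The dimension count.* We claim that there is a continuous mapping $h$ from $P$ into a finite dimensional subspace of $L$ with

$$q_Z(h(Z))<0,\qquad\forall Z\in P_0.\tag{9}$$

If $P_0=\emptyset$, take $h=0$. Otherwise, for $Z\in P_0$ as in (8), put $\bar\lambda=\sum_j\theta_j\lambda_j$ and $\bar\beta=\sum_j\theta_j\beta_j$. Then $\bar\lambda\in\Lambda_0$, because $Z'=\bar\lambda\circ f'(x_0)$ when $A=\{f'(x_0)\}$ and $B$ is bounded. Moreover, for $1\le n\le k$,

$$Z_0=\bar\lambda,\qquad Z_n=\bar\beta_n\bar\lambda+\Gamma_n,\qquad \Gamma_n=\sum_j\theta_j\beta_{jn}(\lambda_j-\bar\lambda).\tag{10}$$

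The functionals $\lambda_j-\bar\lambda$ vanish at $e$ and satisfy $\sum_j\theta_j(\lambda_j-\bar\lambda)=0$. Hence $\Gamma_1,\dots,\Gamma_k$ span a subspace of $e^\perp$ of dimension at most $\min\{s-1,m-1,k\}=r-1$.

Let $\mathcal R$ be the set of all $k$-tuples in $e^\perp$ with this property. If $r=1$, it is a point. If $r\ge2$, then $m<\infty$, and $\mathcal R$ is the algebraic set of $(m-1)\times k$ matrices of rank at most $r-1$. Its dimension is $(r-1)(m+k-r)$.

The first two formulas in (10) define a homeomorphism $(\bar\lambda,\bar\beta,\Gamma)\mapsto Z$ of the $\kappa$-dimensional set $\operatorname{aff}\Lambda_0\times\mathbb R^k\times\mathcal R$ onto a set containing $P_0$. The inverse is obtained from $\bar\beta_n=\langle Z_n,e\rangle$.

If $\kappa=0$, then $P_0$ is a single point $Z$. By our supposition, $q_Z(0)<0$ or $\operatorname{ind}q_Z\ge1$. So $q_Z$ takes a negative value, and a constant $h$ satisfies (9).

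If $\kappa\ge1$, then $d+k\ge1$. Single out one scalar coordinate $t$ of $\bar\lambda$ or of $\bar\beta$. By (10), $Z$ is affine in $t$ when the other coordinates are fixed. For $Z\in P_0$, the other coordinates lie in a compact semialgebraic set $\Pi$ of dimension at most $\kappa-1$. A compact semialgebraic set is homeomorphic to a compact polyhedron of the same dimension (Ref. 15, Section 9.2).

Our supposition is exactly assumption (ii) of Lemma 2.2 for $P_0\subseteq\Pi\times\mathbb R$. That lemma gives $h$ on $P_0$, and the Tietze theorem extends it to $P$.

*Step 3. Systems outside $P_0$.* For each $Z\in P$, there are $w\in V$ and $c\ge0$ with

$$q_Z(h(Z))+\tfrac12Z'w+cZ'u<0.$$

For $Z\in P_0$, take $w=0$ and $c=0$. For $Z\notin P_0$, either $Z'u<0$ or $Z'w<0$ for some $w\in V$, and we take a large $c$ or a large multiple of $w$.

The inequality persists near $Z$ and is affine in $(w,c)$. Use a finite partition of unity on $P$. Then replace the resulting function $c(\cdot)$ by its maximum, which is allowed since $Z'u\le0$. We obtain constants $c\ge0$, $\gamma>0$ and a continuous mapping $w$ from $P$ into a polytope in $V$ such that

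$$q_Z(h(Z))+\tfrac12Z'w(Z)+cZ'u\le-\gamma,\qquad\forall Z\in P.\tag{11}$$

*Step 4. A fixed point.* Choose a polytope $\Omega\subseteq L\times V$ containing all points $(h(Z),w(Z))$, and take $t_i,\psi_i$ from Definition 4.1. Put $h_i=\psi_i-x_0$, so that $\|h_i\|=O(t_i)$ uniformly on $\Omega$. By weak efficiency and Definition 2.1, Lemma 2.1 applies to $\psi_i$ for all large $i$, with some $\delta_i=o(t_i^2)$.

Let $O_j,\lambda_j,g_j$ be given by that lemma, and let $(\theta_j)$ be a partition of unity subordinate to $(O_j)$. Substitute $\theta_j(\omega)$, $\lambda_j(\omega)$ and $\beta(g_j(\omega))$ in (8). This defines a continuous mapping $\Phi_i:\Omega\to P$. By (3), for $Z=\Phi_i(\omega)$,

$$Z'h_i(\omega)+Z''(h_i(\omega),h_i(\omega))\ge-2\bar\tau\delta_i.\tag{12}$$

By the Brouwer theorem, the mapping $(h,w)\circ\Phi_i:\Omega\to\Omega$ has a fixed point $\omega_i$. Put $Z=\Phi_i(\omega_i)$, so that $\omega_i=(h(Z),w(Z))$. Insert (7) into (12) and divide by $t_i^2$. Since $Z'(L)=\{0\}$, and $\|Z'\|$ and $\|Z''\|$ are bounded on $P$, we get

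$$t_i^{-1}Z'u+\tfrac12Z'w(Z)+q_Z(h(Z))\ge-o(1).$$

For large $i$ we have $t_i^{-1}\ge c$. As $Z'u\le0$, the left side is then at most $-\gamma$ by (11). This is a contradiction. □

The case $s=1$ gives a single pair $(\lambda,N)$, for any Banach space $Y$.

**Corollary 4.1.** Let $x_0$ be a local weakly efficient solution of (P2), and let $f$ be $C$-lower or $C$-upper semicontinuous on $S$ near $x_0$. Let $(\{f'(x_0)\},B)$ be a second-order approximation, with $B$ compact, convex and of finite dimension $k$. Let $(u,L,a,V)$ be a tangent family with $(u,L)$ critical and $d=\dim\Lambda_0<\infty$. Then there are $\lambda\in\Lambda_0$ and $N\in B$ such that (1) holds with $v=a(0)$, and the polynomial

$$l\mapsto\langle\lambda,\tfrac12f'(x_0)a(l)+N(u+l,u+l)\rangle$$

has index at most $\max\{d+k-1,0\}$ on $L$.

**Remark 4.1**

(i) Theorem 4.1 contains Theorem 4.1(ii) of Ref. 1 when $Y$ and the span of $B$ are finite dimensional. Indeed, suppose that the recession alternative of that theorem fails. Then $\langle\lambda,N(u,u)\rangle<0$ for all $\lambda\in\Lambda$ and $N\in B_\infty\setminus\{0\}$. For each $\lambda$, there are therefore $c_1,c_2>0$ with

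$$\langle\lambda,N(u,u)\rangle+c_1\|N\|\le c_2$$

on $B$, and hence on $\operatorname{clco}B$. It follows that (H) holds. It also follows that $N\mapsto\langle\lambda,N(u,u)\rangle$ is negative on the nonzero recession directions of $\operatorname{clco}B$, and attains its supremum over $\operatorname{clco}B$ at a point of $\operatorname{cl}B$.

Apply Theorem 4.1 with $s=\infty$ to the family of Example 4.1(i). Some term of the sum in (b) is nonnegative. This gives (1) with $N\in\operatorname{clco}B$, and then with $N\in\operatorname{cl}B$.

(ii) When $k=0$ or $m=1$, the forms range over a convex set. The bound is then of the kind known from the smooth theory (Refs. 10-14), and we claim no novelty for its value. The use of the Brouwer theorem with set-valued first-order derivatives of continuous mappings goes back at least to Halkin (Ref. 16). The contribution here is the case where the multiplier and the approximation both vary. There the number of semicontinuous pieces bounds the rank of $\Gamma$ in (10), which leads to formula (2). Since (P1) is a case of (P2), Theorem 3.2 shows that the bound in (c) cannot be lowered for any finite $m,d,k$ and any $s$.

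## References

1. KHANH, P. Q., and TUAN, N. D., *First and Second-Order Optimality Conditions Using Approximations for Nonsmooth Vector Optimization in Banach Spaces*, Journal of Optimization Theory and Applications, Vol. 130, pp. 289-308, 2006.

2. JOURANI, A., and THIBAULT, L., *Approximations and Metric Regularity in Mathematical Programming in Banach Spaces*, Mathematics of Operations Research, Vol. 18, pp. 390-400, 1993.

3. ALLALI, K., and AMAHROQ, T., *Second-Order Approximations and Primal and Dual Necessary Optimality Conditions*, Optimization, Vol. 40, pp. 229-246, 1997.

4. KHANH, P. Q., and TUAN, N. D., *Optimality Conditions Using Approximations for Nonsmooth Vector Optimization Problems under General Inequality Constraints*, Journal of Convex Analysis, Vol. 16, pp. 169-186, 2009; Corrigendum, Vol. 18, pp. 897-901, 2011.

5. KHANH, P. Q., and TUAN, N. D., *Second-Order Optimality Conditions with Envelope-Like Effect for Nonsmooth Vector Optimization in Infinite Dimensions*, Nonlinear Analysis, Vol. 77, pp. 130-148, 2013.

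6. GFRERER, H., YE, J. J., and ZHOU, J., *Second-Order Optimality Conditions for Non-Convex Set-Constrained Optimization Problems*, arXiv:1911.04076, 2019.

7. OUYANG, W., YE, J. J., and ZHANG, B., *New Second-Order Optimality Conditions for Directional Optimality of a General Set-Constrained Optimization Problem*, arXiv:2404.17696, 2024.

8. HESTENES, M. R., and McSHANE, E. J., *A Theorem on Quadratic Forms and Its Application in the Calculus of Variations*, Transactions of the American Mathematical Society, Vol. 47, pp. 501-512, 1940.

9. AGRACHEV, A. A., and GAMKRELIDZE, R. V., *Quasi-Extremality for Control Systems*, Journal of Soviet Mathematics, Vol. 55, pp. 1849-1864, 1991.

10. ARUTYUNOV, A. V., *Second-Order Conditions in Extremal Problems. The Abnormal Points*, Transactions of the American Mathematical Society, Vol. 350, pp. 4341-4365, 1998.

11. ARUTYUNOV, A. V., and KARAMZIN, D. Yu., *Necessary Optimality Conditions for Abnormal Problems with Geometric Constraints*, Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki, Vol. 47, pp. 364-375, 2007.

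12. ARUTYUNOV, A. V., *Smooth Abnormal Problems in Extremum Theory and Analysis*, Russian Mathematical Surveys, Vol. 67, pp. 403-457, 2012.

13. YUAN, Y., *On a Subproblem of Trust Region Algorithms for Constrained Optimization*, Mathematical Programming, Vol. 47, pp. 53-63, 1990.

14. AGRACHEV, A., and LERARIO, A., *Systems of Quadratic Inequalities*, arXiv:1012.5731, 2010.

15. BOCHNAK, J., COSTE, M., and ROY, M.-F., *Real Algebraic Geometry*, Springer, Berlin, Germany, 1998.

16. HALKIN, H., *Interior Mapping Theorem with Set-Valued Derivatives*, Journal d'Analyse Mathématique, Vol. 30, pp. 200-207, 1976.
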